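# Randomization with a Learned Score Beyond the Oracle Variance: Sharp Efficiency Bounds and Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unadjusted difference in means is the simplest analysis of a two-arm trial, and its precision is determined by the design. Zhang, Ma and Xin (2026) showed that balancing a prognostic score learned from a pilot gives it the oracle variance $V^*$, which is Hahn's bound under equal allocation. We show that $V^*$ is in general not the best precision attainable by design. We determine the exact local asymptotic minimax variance of the difference in means, both over two-stage designs and over all adaptive designs. The first bound is attained with one look at the outcomes, and the second with two looks. Even with asymptotically equal arm sizes, both bounds are strictly below $V^*$ when the first stage is not negligible, unless the difference between the conditional variances is an affine function of the prognostic score. The second bound can approach $V^*/2$. Inference under our designs is valid for every learner, and the asymptotic variance never exceeds that of simple randomization or of the score-balancing biased coin.

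*Keywords:* Difference-in-means estimator; adaptive design; learned strata; local asymptotic minimax bound; model misspecification.

## 1 Introduction

Covariate-adaptive randomization puts baseline information into the assignment rule, so that a simple estimator can be precise. Ma et al. (2024) showed that the difference in means attains the bound $V^*$ of Hahn (1998) once a single function $m(X)$ is balanced. This function is the average of the two centered conditional means of the potential outcomes.

Zhang, Ma and Xin (2026), hereafter ZMX, learn $m$ from a pilot and balance the learned score with a biased coin. Their main results give the limiting variance $V^*$ under consistent learning, and valid inference with a larger variance otherwise. Their multi-stage extension also attains $V^*$.

Two questions remain. The first is whether any design can give the same estimator a variance below $V^*$. The second is whether inference can be freed from conditions on the learner, without a risk of doing worse than simple randomization. We answer both. Our contributions are as follows.

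1) **Design.** Assignment probabilities vary with the covariates, but only in directions that leave the difference in means consistent. A short closing block then steers the difference in means onto an augmented weighted estimator. The final estimator uses neither weights nor adjustment.

2) **Efficiency.** The two-stage and three-stage versions attain explicit variances $W_\lambda$ and $W_{\rm ad}$, which are typically strictly smaller than $V^*$. Matching lower bounds show that no two-stage design with first-stage share $\lambda$ improves on $W_\lambda$, and that no number of stages improves on $W_{\rm ad}$.

3) **Robustness.** Confidence intervals are asymptotically exact for every learner and every pilot size. The moment and nonvanishing conditions that ZMX place on the learned score are not needed.

Three lines of work are related to ours. Hahn, Hirano and Karlan (2011) and Tabord-Meehan (2023) learn covariate-dependent assignment probabilities, and their estimators reweight the data. Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds over adaptive designs when the estimator is unrestricted. The latter also attain their bound by covariate balancing, using a moment estimator adapted to the target propensity. Our bounds concern the unweighted estimator, and they contain a constraint and a penalty for unseen outcomes that those bounds lack.

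Second, Bai (2022) and Bai et al. (2023) obtain efficiency by design through fine stratification at a given allocation ratio. Stratifying on an estimated index, as we do, is an idea from this literature. Third, Zhao and Hu (2026) quantify how a scalar biased coin can inflate the variance, and show that stratification avoids this. Zhang (2026) gives a coin without inflation for fixed features. These last two lines of work keep the target propensity fixed, so under equal allocation they do not go below $V^*$.

Section 2 defines the bounds and Section 3 describes the designs. Section 4 states the theory, Section 5 gives an example, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

Units $(Y(1),Y(0),X)$ are i.i.d. with law $Q$. A pilot of $n_0$ units is assigned by fair coins. It is followed by $n$ units with assignments $T_i\in\{0,1\}$, outcomes $Y_i=Y_i(T_i)$ and arm sizes $N_1,N_0$. As in ZMX, $\tau=E\{Y(1)-Y(0)\}$ is estimated by
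$$\hat\tau=\frac1{N_1}\sum_{i=1}^nT_iY_i-\frac1{N_0}\sum_{i=1}^n(1-T_i)Y_i ,$$
with $\hat\tau=0$ if an arm is empty. The symbol $E$ integrates over a fresh unit with the trial data held fixed, and $\mathbb E$ integrates over the trial.

For $a=0,1$, write
$$\mu_a=E\{Y(a)\mid X\},\quad m_a=\mu_a-E\mu_a,\quad \varepsilon_a=Y(a)-\mu_a,\quad v_a=E(\varepsilon_a^2\mid X),\quad e_a=2a-1 .$$
For a probability $p$ put $p_1=p$ and $p_0=1-p$, and likewise for a propensity function $\pi$. Let
$$g=m_1-m_0,\qquad m^{(p)}=p_0m_1+p_1m_0,\qquad m=m^{(1/2)}.$$

**Assumption 1.** $EY^2(a)<\infty$ and $Ev_a>0$ for $a=0,1$.

The oracle variance and the variance under simple randomization are
$$V^*=2Ev_1+2Ev_0+Eg^2,\qquad V_{\rm SR}=2\sum_a\operatorname{Var}Y(a)=V^*+4Em^2. \tag{2.1}$$
The conditions of ZMX on their learned score $\hat m$ imply
$$E|\hat m|^\gamma=O_p(1)\ \text{ for some }\gamma>2,\qquad 1/E|\hat m|=O_p(1). \tag{2.2}$$
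Their Theorem 4.4 gives asymptotic normality with variance
$$V_{n_0}=V^*+4E(m-d_{\hat m}\hat m)^2,\qquad d_{\hat m}=E(m\operatorname{sgn}\hat m)/E|\hat m|.$$
Their Theorem 4.2 gives the variance $V^*$ under $L_2$-consistent learning.

**Classes of designs.** Fix $\rho\in(1/2,1)$ and a compact set $\mathcal P\ni1/2$ of permitted treated fractions. Equal allocation is $\mathcal P=\{1/2\}$.

- In the class $\mathfrak D_{\rm ad}$, unit $i$ is treated with a probability in $[1-\rho,\rho]$. This probability may depend on the pilot, on the covariates of all units, and on all earlier assignments and outcomes. We require $\operatorname{dist}(N_1/n,\mathcal P)\to_p0$ under $Q$.
- For $0\le\lambda<1$, the two-stage class is a subclass $\mathfrak D_\lambda\subset\mathfrak D_{\rm ad}$. Fair coins continue for a deterministic number $\lambda n+o(n)$ of units after the pilot, and later outcomes are never used for assignment.

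The two-stage design of ZMX lies in $\mathfrak D_0$, and their multi-stage design lies in $\mathfrak D_{\rm ad}$. To treat the classes together, we let the index $\lambda$ also take the value "ad".

Let $\pi(x)$ be the treatment probability at $x$, averaged over the trial. It takes values in an interval $K$. We split $\pi_a=o_a+q_a$ into a part $o_a$ whose outcomes the design may see and a hidden part $q_a$:

| Class | $K$ | $o_a$ | $q_a$ |
|---|---|---|---|
| $\mathfrak D_\lambda$, $0\le\lambda<1$ | $\lambda/2+(1-\lambda)[1-\rho,\rho]$ | $\lambda/2$ | $\pi_a-\lambda/2$ |
| $\mathfrak D_{\rm ad}$ | $[1-\rho,\rho]$ | $\pi_a$ | $0$ |

We assume throughout that $\mathcal P$ lies in the interior of $K$. Define
$$F(\pi_a,p_a)=\frac{(1-q_a/p_a)^2}{o_a}+\frac{q_a}{p_a^2},\qquad V_\lambda(\pi,p)=Eg^2+\sum_aE\{v_aF(\pi_a,p_a)\},$$
$$W_\lambda=\inf\big\{V_\lambda(\pi,p):\ \pi\text{ is }K\text{-valued},\ p\in\mathcal P,\ E\pi=p,\ E(\pi m^{(p)})=0\big\}. \tag{2.3}$$
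Here $c/0=\infty$ for $c>0$, and $0/0=0\cdot\infty=0$.

These formulas have a simple reading. Under propensity $\pi$ the limiting bias of $\hat\tau$ is $E(\pi m^{(p)})/(p_1p_0)$. Consistency therefore imposes one equation, and does not force $\pi$ to be constant. A hidden outcome necessarily has weight $1/p_a$ in $\hat\tau$. A visible outcome can be given a different effective weight $w$ through later assignments. Unbiasedness requires $o_aw+q_a/p_a=1$, and then $F=o_aw^2+q_a/p_a^2$.

**Proposition 2.1.** *Suppose Assumption 1 holds and $0<\lambda<1$. Then*
$$V^*/2\le W_{\rm ad}\le W_\lambda\le W_0=\min_{p\in\mathcal P}\Big\{\frac{Ev_1}{p}+\frac{Ev_0}{1-p}\Big\}+Eg^2\le V^*.$$
*Let $\mathcal P=\{1/2\}$. If $v_1-v_0\notin\operatorname{span}\{1,m\}$, then $W_{\rm ad}<W_\lambda<V^*$. Otherwise these three quantities are equal.*

## 3 Randomization Framework

The learner is used only to form strata. From the pilot, construct any measurable partition $\Pi=\{A_1,\dots,A_J\}$ of the covariate space with $J\le n^{1/5}$.

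Fix integers $L_n\to\infty$. For a function $\phi$, let $[\phi]$ be $\phi$ clipped to $[-L_n,L_n]$ and rounded down to a multiple of $1/L_n$. We say that $\Pi$ *resolves* $\phi$ if $[\phi]$ is constant on the cells of $\Pi$. Any fixed number of fitted functions can be resolved at once if $L_n$ grows slowly.

Let $\lambda\in(0,1)$ for the *two-stage design*, and $\lambda={\rm ad}$ for the *three-stage design*. Divide the $n$ units into consecutive blocks $B_0,B_1,B_2,B_3$ with
$$|B_0|=k=\lceil n^{3/4}\rceil,\qquad |B_3|=k'=\lceil n^{5/6}\rceil,\qquad |B_1|+|B_2|=n'=n-k-k'.$$
In the two-stage design $|B_1|=\lfloor\lambda n'\rfloor$. In the three-stage design $B_2$ is empty. Each assignment uses a fresh independent random number.

**(a) Calibration.** Assign $B_0$ by fair coins. For a cell-constant function $\phi$, put
$$\hat E\phi=\frac1k\sum_{B_0}\phi(X_i),\qquad \hat C_p(\phi)=\frac2k\sum_{B_0}p_{1-T_i}\phi(X_i)Y_i,\qquad \hat\beta_p=\max_{|\phi|\le1}\hat C_p(\phi-\hat E\phi).$$
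Let $s_p=\phi-\hat E\phi$ for a maximizing sign vector $\phi$. When $\hat\beta_p>0$, the function
$$u_p[y,z]=y+\{z-y\hat C_p(1)\}\,s_p/\hat\beta_p$$
satisfies $\hat Eu_p[y,z]=y$ and $\hat C_p(u_p[y,z])=z$. Let $f_a$ be the arm-$a$ outcome mean of $B_0$ in each cell, set to zero if there is no such unit. Put
$$\hat\omega_{aj}=\frac2k\sum_{i\in B_0:\,T_i=a,\,X_i\in A_j}\{Y_i-f_a(X_i)\}^2 .$$
If $\hat\beta_{1/2}<1/\log n$, use fair coins for all remaining units. We call this the *fallback*.

**(b) Choice of propensity.** Otherwise, let $(\hat\pi,\hat p)$ minimize $\sum_{a,j}\hat\omega_{aj}F(\pi_a|_{A_j},p_a)$ over cell-constant $K$-valued $\pi$ and $p\in\mathcal P$, subject to
$$\hat E(\pi-p)=0,\qquad \hat C_p(\pi-p)=0,\qquad \hat\beta_p\ge1/\log n .$$
The feasible set is compact and contains $(1/2,1/2)$. Ties are broken lexicographically. For each $p$ the problem is convex.

**(c) Main blocks.** In the two-stage design, assign $B_1$ by fair coins and treat units in $B_2$ with probability $\{\hat\pi(X_i)-\lambda/2\}/(1-\lambda)$. In the three-stage design, treat units in $B_1$ with probability $\hat\pi(X_i)$.

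**(d) Closing block.** Evaluate $o_a$ and $q_a$ at $\hat\pi(X_i)$, with $a=T_i$. Set $w_i=(1-q_a/\hat p_a)/o_a$ on $B_1$ and $w_i=1/\hat p_a$ on $B_2$. Define $\psi_i=e_{T_i}Y_i/\hat p_{T_i}$ for all $i$, and
$$\xi_i=\begin{cases}2e_{T_i}Y_i,&i\in B_0,\\ f_1(X_i)-f_0(X_i)+e_{T_i}w_i\{Y_i-f_{T_i}(X_i)\},&i\in B_1\cup B_2.\end{cases}$$
The second line has the augmented weighting form of Robins, Rotnitzky and Zhao (1994). Compute
$$D=\sum_{i\notin B_3}(T_i-\hat p),\qquad G=\sum_{i\notin B_3}(\psi_i-\xi_i),\qquad \hat u=u_{\hat p}[-D/k',\,-\hat p_1\hat p_0G/k'].$$
Treat units in $B_3$ with probability $\hat p+\hat u(X_i)$, clipped to $[1-\rho,\rho]$.

The estimator is $\hat\tau$. Its asymptotic variance is estimated by
$$\hat V=\frac1{n'}\sum_{B_1\cup B_2}(\xi_i-\hat\tau)^2.$$
Under the fallback, $\hat V$ is instead twice the sum of the two sample variances.

**Remark 3.1.** For $i\in B_2$,
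$$\psi_i-\xi_i=(T_i-\hat p)\,\{\hat p_0f_1(X_i)+\hat p_1f_0(X_i)\}/(\hat p_1\hat p_0).$$
This is the imbalance of a learned score, and it involves no outcome from $B_2$. The two-stage design therefore looks at outcomes only once, after $B_1$, when steps (a) and (b) are computed. The three-stage design looks after $B_0$ and after $B_1$.

## 4 Theoretical Properties

All limits are taken as $n\to\infty$. The sequence of pilot sizes is arbitrary unless stated otherwise.

### 4.1 Properties under Consistent Learning

**Assumption 2.** For each $\phi\in\{\mu_0,\mu_1,v_0,v_1\}$ there is a pilot-based cell-constant function $\hat\phi$ such that $\hat\phi(X)-\phi(X)\to_p0$, where $X$ is a fresh covariate.

**Assumption 3.** $E|m^{(p)}|>0$ for every $p\in\mathcal P$.

Assumption 2 holds whenever $\Pi$ resolves learners that are consistent in probability. No rate or moment is required. It involves the conditional variances, which ZMX do not learn, but for binary outcomes these are functions of the means. For $\mathcal P=\{1/2\}$, Assumption 3 follows from the hypotheses of Theorem 4.2 of ZMX.

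**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and let $\lambda\in(0,1)$ or $\lambda={\rm ad}$. Under the design of Section 3,*
$$\sqrt n(\hat\tau-\tau)\to_dN(0,W_\lambda),\qquad \hat V\to_pW_\lambda .$$

We next show that these variances cannot be improved. A *direction* is a triple $b=(b_X,b_1,b_0)$ of bounded functions with $Eb_X(X)=0$ and $E\{b_a(X,Y(a))\mid X\}=0$. Take directions $b^1,\dots,b^d$ and a small $t\in\mathbb R^d$. Let $Q_t$ multiply the density of $X$ by $1+\sum_jt_jb_X^j$, and the conditional density of $Y(a)$ by $1+\sum_jt_jb_a^j$. The coupling of $Y(1)$ and $Y(0)$ does not affect the data.

Let $\tau_t$ be the average treatment effect under $Q_t$. The local asymptotic minimax risk of a design is
$$\mathcal R=\sup_{d,\,b^1,\dots,b^d,\,H,\,M}\ \liminf_{n\to\infty}\ \sup_{|t|_\infty\le H/\sqrt n}\mathbb E_t\min\{M,\ n(\hat\tau-\tau_t)^2\}.$$

**Theorem 4.2.** *Suppose Assumption 1 holds and $n_0=o(n)$.*

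*(i) Let $\lambda\in[0,1)$ or $\lambda={\rm ad}$. Every design in $\mathfrak D_\lambda$ has $\mathcal R\ge W_\lambda$. This also holds when $\rho=1$.*

*(ii) Under the conditions of Theorem 4.1, the design of Section 3 belongs to $\mathfrak D_\lambda$ and has $\mathcal R=W_\lambda$.*

**Remark 4.1.** Take $\mathcal P=\{1/2\}$ and $v_1-v_0\notin\operatorname{span}\{1,m\}$. With one look after a negligible first stage, $V^*$ is the lower bound, even if matched pairs and rerandomization are allowed. Postponing that look strictly lowers the variance. A second look lowers it strictly again, and further looks gain nothing. By comparison, the pooled estimator in Theorem 5.1 of ZMX has variance at least $V^*$ whenever its first-stage estimator does.

### 4.2 Properties under Arbitrary Learning

Write $\phi^\Pi=E(\phi\mid\Pi)$ and $\bar v_a=\operatorname{Var}\{Y(a)\mid\Pi\}$, and define
$$V^\Pi(\pi,p)=E(g^\Pi)^2+\sum_aE\{\bar v_aF(\pi_a,p_a)\}.$$
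Let $V_n=V^\Pi(\hat\pi,\hat p)$, and let $V_n=V_{\rm SR}$ under the fallback.

**Theorem 4.3.** *Suppose only that Assumption 1 holds. For either design of Section 3 and every rule for constructing $\Pi$,*
$$\frac{\sqrt n(\hat\tau-\tau)}{\hat V^{1/2}}\to_dN(0,1),\qquad \hat V-V_n\to_p0,$$
*and*
$$V_n\le V^*+4E(m-m^\Pi)^2+o_p(1)\le V_{\rm SR}+o_p(1). \tag{4.1}$$
*The same holds along any sequence of laws $Q_n$ under which the $Y^2(a)$ are uniformly integrable and the $Ev_a$ are bounded away from zero.*

Thus $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$, uniformly over learners and pilot sizes.

**Corollary 4.1.** *Suppose Assumption 1 holds and $\Pi$ resolves the score $\hat m$.*

*(i) If $\hat m(X)-m(X)\to_p0$, then $V_n\le V^*+o_p(1)$.*

*(ii) If (2.2) holds, then*
$$V_n\le V^*+4\min_cE(m-c\hat m)^2+o_p(1)\le\min(V_{n_0},V_{\rm SR})+o_p(1).$$

Hence, with the same pilot and no variance learner, both variance guarantees of ZMX are matched or improved.

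## 5 An Example

Let $X=(U,U')$ consist of two independent uniform signs. Let $Y(a)=a\tau+U+\sigma_a(U')Z_a$, where the $Z_a$ are standard normal and independent of $X$. Take $\sigma_a(U')=1$ if $U'=e_a$, and $\sigma_a(U')=\sigma\in(0,1)$ otherwise. The arms have equal average variances, so no constant allocation ratio improves on $V^*=2(1+\sigma^2)$.

Take $\mathcal P=\{1/2\}$. The pointwise minimizers in (2.3) have the form $\pi=(1+uU')/2$, and they satisfy both constraints. For such $\pi$,
$$V_\lambda=V^*-2u(1-\sigma^2)+\frac{2u^2(1+\sigma^2)}\lambda,\qquad V_{\rm ad}=\frac2{1+u}+\frac{2\sigma^2}{1-u}.$$
For $\sigma=1/3$ and $\rho=0.9$, the exact values are as follows.

| Design | Optimal $u$ | Asymptotic variance | Ratio to $V^*$ |
|---|---|---|---|
| Balancing the true $m$ | n/a | $20/9$ | $1$ |
| Two stages, $\lambda=2/3$ | $4/15$ | $268/135$ | $0.893$ |
| Three stages | $1/2$ | $16/9$ | $0.8$ |

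In general $W_{\rm ad}=(1+\sigma)^2$ when $\rho\ge1/(1+\sigma)$. Letting $\sigma\to0$ and $\rho\to1$ shows that the constant $1/2$ in Proposition 2.1 is sharp.

## 6 Conclusion

The best precision that a design can give the difference in means is the value of the program (2.3). Two looks at the outcomes suffice to reach the bound for all adaptive designs, and inference needs no assumption on the learner.

The gain has a cost. The arms are made comparable for one endpoint only, and the two arm means may share a common bias that cancels in their difference. Other endpoints must be analyzed with the known assignment probabilities. Our results are also first-order asymptotics for i.i.d. units. The block sizes were chosen to simplify the proofs, and we have not studied finite-sample performance.

# Supplementary Material

Outside Sections B.1 and B.4 we have $\rho<1$ and $\lambda\ne0$. Then $F$ is bounded and Lipschitz on its domain and convex in its first argument, and the weights $w_i$ are bounded. The letter $c$ denotes constants that do not depend on $n$.

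## A Auxiliary Lemmas with Proofs

Put $C_p(\phi)=E\{\phi\,(p_0\mu_1+p_1\mu_0)\}$ and $\epsilon=n^{-11/40}$, so that $J/k\le\epsilon^2$.

**Lemma A.1.** *Under the conditions of Theorem 4.3, the following hold.*

*(i) Uniformly in $p\in[0,1]$ and cell-constant $|\phi|\le1$, each of*
$$\hat E\phi-E\phi,\qquad \hat C_p(\phi)-C_p(\phi),\qquad \hat\beta_p-E|(m^{(p)})^\Pi|$$
*is $O_p(\epsilon)$.*

*(ii) $\sum_j|\hat\omega_{aj}-\omega_{aj}|=o_p(1)$, where $\omega_{aj}=E(\bar v_a1_{A_j})$.*

*(iii) $E(f_a-\mu_a^\Pi)^2=o_p(1)$.*

*Proof.* Condition on the pilot. For a square-integrable function $Z$ of a unit and its fair coin, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_j\Big|\frac1k\sum_{B_0}Z_i1_{A_j}(X_i)-E(Z1_{A_j})\Big|\le\sum_j\Big\{\frac{E(Z^21_{A_j})}k\Big\}^{1/2}\le\epsilon\|Z\|_2. \tag{A.1}$$
Take $Z=1$ and $Z=2Y1\{T=a\}$ to obtain the first two bounds in (i). The third follows because $C_p(\phi-E\phi)=E(\phi m^{(p)})$, whose maximum over $\phi$ is $E|(m^{(p)})^\Pi|$.

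For (ii) and (iii), first suppose $|Y(a)|\le M$. The numbers $\hat\omega_{aj}$ and $\omega_{aj}$ are the minima over $|y|\le M$ of the empirical and population means of $2(Y-y)^21\{T=a\}1_{A_j}$. Expanding the square and applying (A.1) bounds the expectation of the sum in (ii) by $cM^2\epsilon$.

Part (iii) is the usual argument for partitioning estimates (Györfi et al. 2002). Let $\nu_j\sim{\rm Bin}(k,P(A_j)/2)$ count the arm-$a$ calibration units in $A_j$. The mean squared error on a cell of positive probability is at most
$$\mathbb E\{2M^2/(1+\nu_j)\}\le4M^2/\{kP(A_j)\}.$$
The integrated error is therefore at most $4M^2\epsilon^2$.

In general, write $Y(a)=Y'+Y''$ with $Y''=Y(a)1\{|Y(a)|>M\}$. Both $\hat\omega_{aj}^{1/2}$ and $\omega_{aj}^{1/2}$ are seminorms of the outcome. Removing $Y''$ therefore changes each of the vectors $(\hat\omega_{aj}^{1/2})_j$ and $(\omega_{aj}^{1/2})_j$ by at most $\|Y''\|_2$ in root mean square. Their own root mean square norms are at most $\|Y(a)\|_2$. By Cauchy–Schwarz, the expected sum in (ii) changes by at most $c\|Y''\|_2$. By Jensen's inequality, $f_a$ and $\mu_a^\Pi$ also change by at most $\|Y''\|_2$ in root mean square. Let $n\to\infty$ and then $M\to\infty$. ∎

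**Lemma A.2.** *Let $\kappa>0$ be the distance from $\mathcal P$ to the complement of $K$. Let $\pi$ be $K$-valued, $p\in\mathcal P$ and $u$ bounded, and put $\delta=\|u\|_\infty/\kappa$. Then*
$$\pi'=p+(\pi-p-u)/(1+\delta)$$
*is $K$-valued and $\|\pi'-\pi\|_\infty\le\delta$. Any linear functional that agrees at $u$ and at $\pi-p$ vanishes at $\pi'-p$.*

*Proof.* The case $u=0$ is trivial. Otherwise $\pi'$ is a convex combination of $\pi$ and the $K$-valued function $p-u/\delta$, with weight $\delta/(1+\delta)$ on the latter. The last claim follows by linearity. ∎

**Lemma A.3.** *Let $r\in\{1,2\}$ and $\phi\in L_r(Q)$. Suppose that $\hat\phi(X)-\phi(X)\to_p0$ for some cell-constant $\hat\phi$. Then $\|\phi-\phi^\Pi\|_r=o_p(1)$. The same holds along laws whose covariate densities relative to $Q$ are uniformly bounded.*

*Proof.* Let a subscript $M$ denote clipping to $[-M,M]$. Conditional expectation is a contraction that fixes $\hat\phi_M$. Hence
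$$\|\phi-\phi^\Pi\|_r\le2\|\phi-\hat\phi_M\|_r\le2\|\phi-\phi_M\|_r+o_p(1).$$
Let $M\to\infty$. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 2.1

When $o_a>0$, direct expansion gives
$$F(\pi_a,p_a)=\frac1{\pi_a}+\frac{q_a}{o_a\pi_a}\Big(1-\frac{\pi_a}{p_a}\Big)^2. \tag{B.1}$$
Thus $V_\lambda\ge V_{\rm ad}\ge Ev_1+Ev_0+Eg^2\ge V^*/2$. The two-stage feasible set is contained in the adaptive one, so $W_{\rm ad}\le W_\lambda$.

Each constant $\pi=p\in\mathcal P$ is feasible and has $F=1/p_a$. For $\lambda=0$, a finite value requires $\pi_a=p_a$ wherever $v_a>0$. This proves the formula for $W_0$ and the chain of inequalities.

Now let $\mathcal P=\{1/2\}$ and $\pi=1/2+u$. Both $V_\lambda$ and $V_{\rm ad}$ are convex in $u$. At $u=0$ both equal $V^*$ and have directional derivative $-4E\{u(v_1-v_0)\}$. The feasible directions are the bounded $u$ with $Eu=E(um)=0$. The derivative vanishes on this subspace exactly when $v_1-v_0\in\operatorname{span}\{1,m\}$. In that case $u=0$ is optimal for both problems. Otherwise $W_\lambda<V^*$.

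Finally, suppose that $W_{\rm ad}=W_\lambda$, and take a minimizing sequence for $W_\lambda$. Then $V_\lambda-V_{\rm ad}\to0$ along it. Since $q_a\ge(1-\lambda)(1-\rho)$, identity (B.1) gives $E\{u^2(v_1+v_0)\}\to0$. Hence $V_\lambda\to V^*$, and so $W_\lambda=V^*$. ∎

### B.2 Proof of Theorem 4.3 and Corollary 4.1

We prove Theorem 4.3 first, because Theorem 4.1 uses it. Let $\mathcal F$ be generated by the pilot and $B_0$. Steps 1–3 are on the $\mathcal F$-measurable event that there is no fallback. There we write $(\pi,p)$ for $(\hat\pi,\hat p)$.

*Step 1: Expansion of the target.* Given $\mathcal F$, the units in $B_1\cup B_2$ are independent. At each $x$, the probabilities of arm $a$ sum to $n'o_a+O(1)$ over $B_1$ and to $n'q_a+O(1)$ over $B_2$. On these blocks $\xi_i-\tau=\zeta_i+r_i$, where
$$\zeta_i=g^\Pi(X_i)+e_{T_i}w_i\{Y_i-\mu^\Pi_{T_i}(X_i)\},$$
$$r_i=\sum_ae_a\big(1-w_i1\{T_i=a\}\big)(f_a-\mu_a^\Pi)(X_i).$$

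The arm-$a$ weight $w$ on $B_1$ satisfies $o_aw+q_a/p_a=1$. Therefore
$$\Big|\sum_i\mathbb E(r_i\mid\mathcal F)\Big|\le c\sum_a\|f_a-\mu_a^\Pi\|_2,\qquad \sum_i\mathbb E(r_i^2\mid\mathcal F)\le cn\sum_a\|f_a-\mu_a^\Pi\|_2^2 .$$
By Lemma A.1(iii), $\sum r_i=o_p(\sqrt n)$ and $\sum r_i^2=o_p(n)$.

Assignment probabilities and weights depend on $X_i$ only through its cell. Hence
$$\mathbb E(\zeta_i\mid\mathcal F)=0,\qquad \sum_i\mathbb E(\zeta_i^2\mid\mathcal F)=n'V_n+O(1). \tag{B.2}$$
Moreover $V_n$ is bounded, and $V_n\ge Ev_1+Ev_0$ because $F\ge1$. Since $\sum_{B_0}(\xi_i-\tau)=O_p(\sqrt k)$, we obtain
$$\sum_{i\notin B_3}(\xi_i-\tau)=\sum_{B_1\cup B_2}\zeta_i+o_p(\sqrt n)=O_p(\sqrt n). \tag{B.3}$$

*Step 2: The closing block.* For a unit treated with probability $p+u(X)$, the conditional means of $T_i-p$ and $\psi_i-\tau$ are respectively
$$Eu\qquad\text{and}\qquad C_p(u)/(p_1p_0). \tag{B.4}$$
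The constraints in step (b) and Lemma A.1(i) show that $E(\pi-p)$ and $C_p(\pi-p)$ are $O_p(\epsilon)$. The sums of $T_i-p$ and of $\psi_i-\tau$ over $B_1\cup B_2$ are therefore $O_p(n\epsilon+\sqrt n)$. Over $B_0$ they are $O_p(k)$. Together with (B.3), this gives $D,G=O_p(n^{3/4})$.

Since $|s_p|\le2$ and $\hat\beta_p\ge1/\log n$,
$$\|\hat u\|_\infty=O_p(n^{-1/12}\log n),\qquad k'\epsilon\|\hat u\|_\infty=O_p(n^{19/40}\log n)=o_p(\sqrt n).$$
So with probability tending to one no clipping occurs in $B_3$. Lemma A.1(i) is uniform in $\phi$ and hence applies to $\hat u$. It gives
$$k'E\hat u=-D+o_p(\sqrt n),\qquad k'C_p(\hat u)/(p_1p_0)=-G+o_p(\sqrt n).$$
Given the earlier data, the sums over $B_3$ differ from their conditional means by $O_p(\sqrt{k'})$. By (B.3) and (B.4),
$$N_1-np=o_p(\sqrt n),\qquad \sum_{i=1}^n(\psi_i-\tau)=\sum_{B_1\cup B_2}\zeta_i+o_p(\sqrt n). \tag{B.5}$$

*Step 3: Normal limit.* We have $\hat\tau=n^{-1}\sum_i\psi_i\,np_{T_i}/N_{T_i}$ and $n^{-1}\sum_i|\psi_i|=O_p(1)$. By (B.5),
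$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_{B_1\cup B_2}\zeta_i+o_p(1).$$
Also $|\zeta_i|\le|\tau|+c\sum_a\{|Y_i(a)|+|\mu_a^\Pi(X_i)|\}$. Conditional expectations preserve uniform integrability. The $\zeta_i^2$ are therefore conditionally uniformly integrable, uniformly over $n$ and over the realized pilot and calibration data.

By (B.2), the Lindeberg–Feller theorem and the weak law of large numbers apply along every sequence of such realizations. They give, conditionally on $\mathcal F$ and uniformly in its realization,
$$(n'V_n)^{-1/2}\sum\zeta_i\to_dN(0,1),\qquad \frac1{n'}\sum\zeta_i^2-V_n\to_p0 .$$
Since $\xi_i-\hat\tau=\zeta_i+r_i+(\tau-\hat\tau)$, it follows that $\hat V-V_n=o_p(1)$.

*Step 4: The fallback.* On the fallback event the data coincide with those of simple randomization. The usual linearization gives $\hat V=V_{\rm SR}+o_p(1)$ and
$$\sqrt n(\hat\tau-\tau)=\frac2{\sqrt n}\sum_{i\notin B_0}\sum_ae_a1\{T_i=a\}\{Y_i-EY(a)\}+o_p(1).$$
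Under simple randomization this sum is independent of $\mathcal F$. The conditional normal limit thus holds on this event too, which proves the first two assertions.

*Step 5: Variance comparison.* By Lemma A.1(ii), the objective in step (b) equals $V^\Pi(\pi,p)-E(g^\Pi)^2+o_p(1)$, uniformly over its arguments. Thus, without fallback,
$$V_n\le V^\Pi(\pi,p)+o_p(1)\quad\text{uniformly over pairs feasible in step (b).} \tag{B.6}$$
Take $(\pi,p)=(1/2,1/2)$. Applying (2.1) with the cell label as the covariate gives
$$V^\Pi(1/2,1/2)=V_{\rm SR}-4E(m^\Pi)^2=V^*+4E(m-m^\Pi)^2 .$$
Under the fallback, Lemma A.1(i) gives $E|m^\Pi|=o_p(1)$. Uniform integrability then gives $E(m^\Pi)^2=o_p(1)$. This proves (4.1) in both cases.

*Step 6: The corollary.* In case (i), $[\hat m]$ is cell-constant and consistent, so Lemma A.3 gives $\|m-m^\Pi\|_2=o_p(1)$.

In case (ii), the minimizing coefficient $\hat c$ satisfies $|\hat c|\le\|m\|_2/E|\hat m|=O_p(1)$. Moreover
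$$E(\hat m-[\hat m])^2\le L_n^{-2}+L_n^{2-\gamma}E|\hat m|^\gamma=o_p(1).$$
Hence $\|m-m^\Pi\|_2\le\|m-\hat c[\hat m]\|_2\le\|m-\hat c\hat m\|_2+o_p(1)$. In both cases, apply (4.1). ∎

### B.3 Proof of Theorem 4.1 and Theorem 4.2(ii)

We treat two cases together. In the first, $Q_n=Q$. In the second, $Q_n=Q_{t_n}$ with $t_n=O(n^{-1/2})$ and $n_0=o(n)$.

In the second case, under any design, the likelihood ratio of the data is a product of $2(n+n_0)$ factors. Each has conditional mean one and conditional second moment at most $1+c/n$. The ratio therefore has a bounded second moment, and
$$\text{every }o_p(1)\text{ term under }Q\text{ is }o_p(1)\text{ under }Q_t,\text{ uniformly in }|t|_\infty\le H/\sqrt n. \tag{B.7}$$
In particular, Assumption 2 persists under $Q_n$.

The density of $(X,Y(a))$ under $Q_n$ relative to $Q$ tends to one uniformly. Hence Theorem 4.3 applies, and it suffices to show that $V_n\to_pW_\lambda$. Below, conditioning on $\Pi$ and the functional $C_p$ refer to $Q_n$, while $E$, $\mu_a$, $v_a$ and $V_\lambda$ refer to $Q$.

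*Step 1: The strata are asymptotically sufficient.* The conditional means and variances under $Q_n$ converge to $\mu_a$ in $L_2$ and to $v_a$ in $L_1$. Lemma A.3 and the law of total variance give
$$\|\mu_a^\Pi-\mu_a\|_2+\|\bar v_a-v_a\|_1=o_p(1).$$
Consequently $V^\Pi(\pi,p)=V_\lambda(\pi,p)+o_p(1)$, uniformly over all $K$-valued $\pi$ and $p\in\mathcal P$. Also $\hat\beta_p=E|m^{(p)}|+o_p(1)$ uniformly in $p$.

By Assumption 3 and compactness, $\min_{\mathcal P}E|m^{(p)}|>0$. With probability tending to one there is thus no fallback, and the third constraint in step (b) is inactive.

*Step 2: Upper bound.* Fix $(\pi,p)$ feasible in (2.3). By Step 1,
$$C_p(\pi^\Pi-p)=E\{(\pi-p)(p_0\mu_1+p_1\mu_0)\}+o_p(1)=o_p(1).$$
By Lemma A.1(i), both $y=\hat E(\pi^\Pi-p)$ and $z=\hat C_p(\pi^\Pi-p)$ are $o_p(1)$. Apply Lemma A.2 to $\pi^\Pi$ with $u=u_p[y,z]$. This yields a pair $(\pi',p)$ that is feasible in step (b), with $\|\pi'-\pi^\Pi\|_\infty=o_p(1)$. By (B.6) and Jensen's inequality,
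$$V_n\le V^\Pi(\pi^\Pi,p)+o_p(1)\le V^\Pi(\pi,p)+o_p(1)=V_\lambda(\pi,p)+o_p(1).$$
Since $(\pi,p)$ was arbitrary, $V_n\le W_\lambda+o_p(1)$.

*Step 3: Lower bound.* By Lemma A.1(i), both $y=E(\hat\pi-\hat p)$ and $z=E\{(\hat\pi-\hat p)m^{(\hat p)}\}$ are $o_p(1)$. Put $s=\operatorname{sgn}m^{(\hat p)}$, and apply Lemma A.2 to $\hat\pi$ with
$$u=y+z(s-Es)/E|m^{(\hat p)}|.$$
This yields $(\pi',\hat p)$ feasible in (2.3), with $\|\pi'-\hat\pi\|_\infty=o_p(1)$. Hence
$$V_n=V_\lambda(\pi',\hat p)+o_p(1)\ge W_\lambda-o_p(1).$$

This proves Theorem 4.1. The normal limit holds along every sequence $t_n=O(n^{-1/2})$, and the loss is bounded and continuous. Therefore
$$\mathcal R=\sup_M\mathbb E\min(M,W_\lambda\chi_1^2)=W_\lambda.$$
Membership in $\mathfrak D_\lambda$ follows from (B.5) and Remark 3.1. ∎

### B.4 Proof of Theorem 4.2(i)

We adapt the integration-by-parts proof of the van Trees inequality (Gill and Levit 1995). The direction of differentiation is allowed to depend on the realized treated fraction, and hidden outcomes are handled separately. Assume $\mathcal R<\infty$, and fix $W'<W_\lambda$.

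*Step 1: Least favorable directions.* For a direction $b$ and $\theta\in\mathbb R^2$, define
$$\Phi_p(\pi,b)=E(2gb_X-b_X^2)+\sum_aE\Big\{2e_a\Big(1-\frac{q_a}{p_a}\Big)\varepsilon_ab_a-o_ab_a^2+\frac{q_av_a}{p_a^2}\Big\},$$
$$\mathcal L_p(\pi;b,\theta)=\Phi_p(\pi,b)+\theta_1E(\pi-p)+\theta_2E(\pi m^{(p)}).$$
Truncation and recentering show that directions approximate, in $L_2$, the choice
$$b_X=g,\qquad b_a=e_a(1-q_a/p_a)\varepsilon_a/(o_a+\delta).$$
Letting $\delta\downarrow0$ gives $\sup_b\Phi_p(\pi,b)\ge V_\lambda(\pi,p)$. The supremum over $\theta$ is infinite unless $\pi$ satisfies both constraints. Hence $\inf_\pi\sup_{b,\theta}\mathcal L_p\ge W_\lambda$ for each $p\in\mathcal P$.

The $K$-valued functions form a convex, weak\* compact subset of $L_\infty$. The function $\mathcal L_p$ is affine and weak\* continuous in $\pi$, and it is concave and continuous in $(b,\theta)$. Under these conditions the minimax theorem of Sion (1958) allows the infimum and supremum to be exchanged. So some $(b,\theta)$ has $\min_\pi\mathcal L_p(\pi;b,\theta)>W'$.

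For fixed $(b,\theta)$, the function $\mathcal L_p$ is continuous in $p$, uniformly in $\pi$. By compactness, $\mathcal P$ is covered by open intervals $O_1,\dots,O_d$ with closures in $(0,1)$, together with pairs $(b^j,\theta^j)$ such that
$$\min_\pi\mathcal L_p(\pi;b^j,\theta^j)>W'\qquad\text{for all }p\in O_j. \tag{B.8}$$
Use $b^1,\dots,b^d$ to define $Q_t$, and fix $H$. Let $\bar p=N_1/n$. Let $I_j$ indicate that $j$ is the first index with $\bar p\in O_j$, and put $I=\sum_jI_j$. Then $I\to_p1$.

*Step 2: The realized design.* Let $r_n(M)$ be the inner supremum in the definition of $\mathcal R$. It is nondecreasing in $M$. A diagonal argument gives a subsequence along which $\limsup r_n(M)\le\mathcal R$ for every $M$, and we work along it. Taking $t=0$ shows that $\sqrt n(\hat\tau-\tau)$ is tight under $Q$.

The averages $n^{-1}\sum_i1\{T_i=a\}\varepsilon_{ia}$ are martingale averages with variance $O(1/n)$. On $\{I=1\}$ we therefore have, under $Q$,
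$$\frac1n\sum_iT_im^{(\bar p)}(X_i)=\bar p(1-\bar p)(\hat\tau-\tau)+o_p(1)=o_p(1). \tag{B.9}$$
Next, for every integrable $\phi$,
$$\frac1n\sum_iT_i\phi(X_i)\ge E\min_{z\in K}z\phi(X)-o_p(1). \tag{B.10}$$
Indeed, replacing each $T_i$ by its assignment probability changes the left side by a martingale average. This average is $o_p(1)$, by truncation of $\phi$. Each probability lies in $[1-\rho,\rho]$, and it equals $1/2$ during the first stage of a two-stage design. The law of large numbers then gives (B.10).

By conditioning on $X$, write $\Phi_p(\pi,b^j)=E(\alpha_{jp}+\pi\phi_{jp})$. Define its realized value
$$\hat\Phi_j=E\alpha_{j\bar p}+\frac1n\sum_iT_i\phi_{j\bar p}(X_i).$$
Apply (B.10) to the coefficient of $\pi$ in $\mathcal L_p(\pi;b^j,\theta^j)$. On $O_j$ this coefficient is Lipschitz in $p$ with an integrable Lipschitz constant. Approximation by a finite grid thus permits the random choice $p=\bar p$. The realized $\theta_1$ term is zero, and the realized $\theta_2$ term is $o_p(1)$ by (B.9). Hence (B.8) yields
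$$I_j\hat\Phi_j\ge I_jW'-o_p(1). \tag{B.11}$$

*Step 3: A conditional information inequality.* Put $t=h/\sqrt n$. Give $h_1,\dots,h_d$ independent priors with density $\varpi(x)\propto(1-x^2/H^2)^2$ on $[-H,H]$. From now on $\mathbb E$ refers to the joint law of $h$ and the data. By (B.7), the conclusions of Step 2 hold under this law. The function $\iota=-(\log\varpi)''$ is nonnegative, and $\mathbb E\iota(h_j)=10/H^2$.

In a two-stage design, call the units after the first stage *hidden*. For $\lambda={\rm ad}$ no unit is hidden. Let $\mathcal O$ consist of all the data except the hidden outcomes. Given $(h,\mathcal O)$, the hidden outcomes are independent and follow their conditional laws under $Q_t$.

On $\{I=1\}$ write $Z=\sqrt n(\hat\tau-\tau_t)=Z'+R$, where
$$R=\frac1{\sqrt n}\sum_{i\ \rm hidden}\frac{e_{T_i}\{Y_i-\mu_{T_i}(X_i)\}}{\bar p_{T_i}}-\sqrt n(\tau_t-\tau).$$
Then $Z'$ is a function of $\mathcal O$. Let $Z'_C$ be $Z'$ clipped to $[-C,C]$, and put
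$$\tilde Z=Z'_C+R,\qquad U=\mathbb E(\tilde Z\mid h,\mathcal O).$$

Let $\ell_j$ be the derivative in $h_j$ of the log posterior density of $h$ given $\mathcal O$. This density and its $h_j$-derivative vanish at $h_j=\pm H$. Integration by parts gives
$$\mathbb E(U\ell_j\mid\mathcal O)=-\mathbb E(\partial_jU\mid\mathcal O),\qquad \mathbb E(\ell_j^2\mid\mathcal O)=-\mathbb E(\partial_j\ell_j\mid\mathcal O).$$
Since $U^2\ge2U\ell_j-\ell_j^2$ and $I_j$ is a function of $\mathcal O$,
$$\mathbb E(I_j\tilde Z^2)\ge\mathbb E\big[I_j\{\operatorname{Var}(\tilde Z\mid h,\mathcal O)-2\partial_jU+\partial_j\ell_j\}\big]. \tag{B.12}$$

Put $c_a^j=E(\varepsilon_ab_a^j\mid X)$. The function $\tau_t$ is a quadratic polynomial in $t$, and the assignment rule does not involve $t$. Using $n_0=o(n)$, we find on $\{I=1\}$ that
$$\operatorname{Var}(\tilde Z\mid h,\mathcal O)=\frac{1+o(1)}n\sum_{\rm hidden}\frac{v_{T_i}(X_i)}{\bar p_{T_i}^2},$$
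$$-\partial_jU=E(gb_X^j)+\sum_ae_aEc_a^j-\frac1n\sum_{\rm hidden}\frac{e_{T_i}c^j_{T_i}(X_i)}{\bar p_{T_i}}+o(1),$$
$$-\partial_j\ell_j=\iota(h_j)+\frac1n\sum_{i=1}^nb_X^j(X_i)^2+\frac1n\sum_{\rm not\ hidden}b^j_{T_i}(X_i,Y_i)^2+o(1).$$
The $o(1)$ terms are uniform in $h$ and in the data.

By the martingale law of large numbers, each $b_a^j(X_i,Y_i)^2$ may be replaced by its conditional mean given $X_i$. In a two-stage design, the first-stage sum of $n^{-1}1\{T_i=a\}\phi(X_i)$ tends to $(\lambda/2)E\phi$ for every integrable $\phi$. It follows that, in both classes, the expression in braces in (B.12) equals
$$\hat\Phi_j-\iota(h_j)+o_p(1).$$
Apart from the term $\iota(h_j)$, its absolute value is at most $c\,\Gamma_n$, where
$$\Gamma_n=1+\frac1n\sum_i(v_1+v_0)(X_i).$$
The variables $\Gamma_n$ are uniformly integrable. Summing (B.12) over $j$ and using (B.11) gives
$$\liminf_n\mathbb E(I\tilde Z^2)\ge W'-10d/H^2. \tag{B.13}$$

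*Step 4: Removing the truncation.* If $|R|\le C$, clipping fixes $-R$ and is a contraction, so $|\tilde Z|\le\min(|Z|,2C)$. Otherwise $|\tilde Z|\le2|R|$. Therefore
$$\mathbb E(I\tilde Z^2)\le r_n(4C^2)+4\,\mathbb E\big(IR^21\{|R|>C\}\big). \tag{B.14}$$

We check that $IR^2$ is uniformly integrable. On $\{I=1\}$, the squared conditional mean of $R$ given $(h,\mathcal O)$ is at most $c\,\Gamma_n$. In the conditionally centered part, split each residual at a level $M$ and center both pieces. The bounded pieces contribute a sum whose fourth moment is bounded in $n$. The remaining pieces contribute a second moment of at most $c\sum_aE(\varepsilon_a^21\{|\varepsilon_a|>M\})$, which tends to zero as $M\to\infty$.

Let $n\to\infty$ and then $C\to\infty$ in (B.13) and (B.14). This gives $\mathcal R\ge W'-10d/H^2$. Since $d$ does not depend on $H$, we may let $H\to\infty$ and then $W'\uparrow W_\lambda$. ∎
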